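# How Well Can Point-to-Point Movement Models Predict Geodemographic Influence?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If people follow trips of at most $K$ locations, how accurately can a model of point-to-point movements predict the audience of a set of ads? Geodemographic influence maximization (GIM), introduced by Zhang et al. (KDD 2020), replaces trips by a Markov chain and optimizes the predicted audience. We determine, up to constant factors, how far a better choice of chain can improve that prediction in the worst case. For some trip data, every chain distorts reach by a factor $\Omega(K)$, even if it is fitted with full knowledge of the trips. Counting the visitors of each location already achieves a factor $K$. More generally, if the chain may use $r$ states per location on average, where $1\le r\le K$, the best worst-case distortion is $\Theta(K/r)$. Both bounds are unconditional. The lower bound uses a very large network. On the plain $K\times K$ street grid, we show that the best distortion with one state per location is $\Theta(\sqrt K)$.

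## 1 INTRODUCTION

The reach of an outdoor advertising campaign is the number of people whose trips pass at least one ad. Since complete trips are seldom available, Zhang et al. [16] proposed to compute reach from a *movement model*, in which spectators move between points of interest (POIs) according to transition probabilities. Their greedy algorithm has approximation ratio $\frac12(1-\frac1e)$ for the reach that this model predicts. What the guarantee means for actual trips depends on the accuracy of the model.

| Ads | True reach | Observed transitions | Refitted transitions |
|---|---|---|---|
| $\{a,b\}$ | 1 | 1.5 | 1 |
| $\{a,d\}$ | 2 | 1.5 | 2 |

*Table 1: Predicted reach for two trips, $a\,x\,b$ and $c\,x\,d$.*

Table 1 shows two trips that cross at $x$. With the observed transition frequencies, a spectator at $x$ continues to $b$ or $d$ with equal probability, so the model confuses a good placement with a poor one. A different fit removes the error: the chain $a\to b\to x$, $c\to d\to x$ predicts the reach of every set exactly. One may therefore hope that better estimation or learning always yields an accurate model.

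We show that it does not. The *distortion* of a model is its worst multiplicative error over all placements. We allow arbitrary transitions, starting points and numbers of moves, as well as auxiliary states that are not POIs. We also allow several states per POI, which covers higher-order chains and mixtures of chains. For trips of at most $K$ POIs, we prove the following.

- **A tight trade-off.** With $r$ states per POI on average, $1\le r\le K$, the best worst-case distortion is $\Theta(K/r)$ (Theorem 3.3). For GIM, $r=1$. Its best possible fit thus gains at most a constant factor, in the worst case, over ignoring movements altogether.
- **A limit on guarantees.** Fix $\varepsilon>0$. On our hard data, for every such model, some POIs can be disabled so that a placement within $1+\varepsilon$ of the model's optimum attains only an $O(r/K)$ fraction of the true optimum (Corollary 6.5).
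- **A small example.** When the trips are the rows and columns of a $K\times K$ grid, the best distortion for $r=1$ is $\Theta(\sqrt K)$ (Theorem 5.3).

These bounds are asymptotic in $K$. They concern long trips, and their constants give no information at the value $K=5$ used in the experiments of [16].

## 2 RELATED WORK

**Placement on Markov chains.** Choosing locations that a random walk is likely to hit has been studied as flow interception [4], random-walk domination [9], optimal tagging [13], and GIM [16]. These works take the chain as given. Trajectory-driven billboard placement [17] takes the trips as given. We ask how well the first kind of objective can represent the second.

**Accuracy of Markov models.** Rosvall et al. [14] show empirically that first-order chains miss important features of real flows. Closest in spirit to our question, Blanchet et al. [5] bound the error of a particular Markov fit to a customer choice model. Benjamini et al. [3] show that hitting probabilities are within a factor 2 of a capacity defined from pairs of states, which suggests that they form a restricted class. We know of no earlier lower bound on the distortion of the best Markov fit to a coverage function.

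**Approximating set functions.** Approximating one class of submodular functions by another is the subject of [2, 7, 8]. Chen et al. [6] sparsify hypergraph cuts to $O(n\log n)$ hyperedges at constant accuracy. Adding a common vertex to all trips transfers this result to coverage, and gives distortion $O((K/r)\log n)$ on $n$ POIs by the argument of Section 7. We remove the logarithm, which is necessary for a bound in $K$ and $r$ alone.

**Borrowed techniques.** Our hard network uses the mod-2 homology cover, whose many cuts were exploited by Arzhantseva et al. [1]. Our sparsifier uses partial coloring [15], iterated as in [12], after setting aside heavy sets in the manner of sparse connectivity certificates [11].

| Symbol | Description |
|---|---|
| $V$, $n$ | The POIs and their number |
| $K$ | The maximum number of POIs on a trip |
| $r$ | The average number of states per POI |
| $C(S)$, $F(S)$ | The true and the predicted reach of $S$ |
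| $\Gamma$ | The set of POIs on a walk of the model |
| $\langle X\rangle$ | The weighted sum of $X$ over all walks |

*Table 2: Notation.*

## 3 PRELIMINARY

We first define trips, models and distortion, and then give a baseline model.

### 3.1 Problem Definition

A *data set* on $V$ is a finite family of *trips*. A trip $e$ is a nonempty set of at most $K$ POIs with a weight $w_e>0$. (Zhang et al. count moves rather than POIs, which shifts $K$ by one.) Every POI lies on some trip. The *reach* of $S\subseteq V$ is
$$C(S)=\sum_{e:\,e\cap S\ne\emptyset}w_e .$$
An *incidence* is a pair $(v,e)$ with $v\in e$. The incidences are the edges of the bipartite *incidence graph* between POIs and trips.

**Definition 3.1 (Movement model).** A model is a finite Markov chain with a finitely supported function $spec(q,k)\ge0$, the number of spectators that start at state $q$ and make $k$ moves. Each state is either *located* at one POI or *auxiliary*. The model has *memory* $r$ if at most $rn$ states are located.

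A walk $q_0,\dots,q_k$ has weight $spec(q_0,k)$ times the product of its transition probabilities. Let $\Gamma$ be the set of POIs that it visits. For a quantity $X$ that depends on the walk, let $\langle X\rangle$ be its weighted sum over all walks. The predicted reach is
$$F(S)=\big\langle \mathbf 1[\Gamma\cap S\neq\emptyset]\big\rangle .$$
With one state per POI and no auxiliary states, this is the influence function of [16]. We put no bound on $k$.

**Definition 3.2 (Distortion).** The distortion of a model is the least $\alpha$ such that, after rescaling $spec$, we have $C(S)\le F(S)\le\alpha\, C(S)$ for all $S\subseteq V$. It is infinite if there is no such $\alpha$.

A $\beta$-approximate placement for $F$ is then $(\beta/\alpha)$-approximate for $C$, under any costs and budget. Our main result identifies the best achievable $\alpha$.

**Theorem 3.3.** *Let $1\le r\le K$ be integers. Every data set has a model of memory $r$ and distortion $O(K/r)$. For some data set, every model of memory $r$ has distortion $\Omega(K/r)$. The constants are absolute.*

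### 3.2 A Basic Model

The *footfall model* has one state per POI, sets $spec(v,0)=C(\{v\})$, and has no moving spectators.

**Lemma 3.4.** *The footfall model has distortion at most $K$.*

*Proof.* Here $F(S)=\sum_e w_e|e\cap S|$, which lies between $C(S)$ and $K\,C(S)$. ∎

## 4 OVERVIEW

The proof of Theorem 3.3 has three components.

Section 5 shows that a state can follow essentially one trip. If many spectators pass through it along one trip and many along another, then many switch trips there. We can therefore give each state a *main trip*, so that covering walks by main trips costs little more than covering them freely. This already settles the street grid.

Section 6 builds a data set with two random placements $S$ and $T$. Every trip through a POI of $S$ contains many other POIs of $S$, so $S$ has small reach. The same holds for the main trips through $T$, so the model predicts a small reach for $T$ too. However, each POI of $T$ has one further trip that it rarely shares, and these trips make the true reach of $T$ large.

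Section 7 gives the matching model. It cuts trips into short fragments and keeps only $O(n)$ of them.

## 5 MAIN TRIPS

### 5.1 Sparse Data Sets

Fix integers $b,h\ge1$. For any $\Gamma\subseteq V$, let
$$\psi(\Gamma)=\min_{\mathcal L}\Big(b\,|\mathcal L|+\big|\Gamma\setminus\textstyle\bigcup\mathcal L\big|\Big),\qquad Z(\Gamma)=\min\{\psi(\Gamma),h\},$$
where $\mathcal L$ ranges over sets of trips. The function $\psi$ is monotone and subadditive. For $b=1$, it is the least number of trips that cover $\Gamma$.

A trip is *busy* for $\Gamma$ if it contains more than $b$ POIs of $\Gamma$. Let $\mathrm{busy}(\Gamma)$ be the number of busy trips, and let $\deg_\Gamma(v)$ be the number of them that contain $v$.

**Definition 5.1 (Sparsity).** A data set is *$(b,h)$-sparse* if every $\Gamma$ with $\psi(\Gamma)\le2h$ satisfies
$$b\cdot \mathrm{busy}(\Gamma)\le4\psi(\Gamma),\qquad \sum_{v\in\Gamma}\max\{\deg_\Gamma(v)-1,0\}\le2\psi(\Gamma).$$

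### 5.2 Choosing One Trip per State

Suppose that each located state $q$ is given a trip $\mathrm{main}(q)$ through its POI. An incidence $(v,e)$ is *main* if $e=\mathrm{main}(q)$ for some state $q$ at $v$. A model of memory $r$ has at most $rn$ main incidences. For the POI set $\Gamma$ of a walk, let $\mathrm{cov}(\Gamma)$ be the least number of trips such that every $v\in\Gamma$ has a main incidence with one of them.

**Lemma 5.2.** *For every model on a $(b,h)$-sparse data set, the main trips can be chosen so that*
$$\big\langle \mathrm{cov}(\Gamma)\,\mathbf 1[\psi(\Gamma)\le h]\big\rangle\le15\,\langle Z\rangle .$$

*Proof.* Consider a walk that is at POI $v$ at time $t$, and a trip $e\ni v$. The walk *follows $e$ from $t$* if, for some $t'\ge t$, the POIs visited during $[t,t']$ have $\psi\le h$ and include $b$ POIs of $e\setminus\{v\}$. Let $a_e(q,k)$ be the probability of this event from state $q$ with $k$ moves left. It is nondecreasing in $k$.

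For each $q$, take the least $k$ at which some $a_e(q,k)\ge\frac12$, and let $\mathrm{main}(q)$ be such a trip $e$. If there is no such $k$, choose any trip through the POI of $q$. By monotonicity, $a_e(q,k)\ge\frac12$ implies $a_{\mathrm{main}(q)}(q,k)\ge\frac12$. Hence, for all $e$ and $k$,
$$a_e(q,k)\le\big(1-a_e(q,k)\big)+2\,a_{\mathrm{main}(q)}(q,k).\tag{1}$$

Call a pair $(t,e)$ a *candidate* of a walk if:

- at time $t$ the walk makes its first visit to a POI $v\in e$;
- the POIs visited up to time $t$ have $\psi\le h$ and include $b$ POIs of $e\setminus\{v\}$;
- $e\ne\mathrm{main}(q_t)$.

Among the candidates, let $X$ count those where the walk follows $e$ from $t$, let $Y_1$ count those where it does not, and let $Y_2$ count those where it follows $\mathrm{main}(q_t)$ from $t$. Being a candidate depends only on $q_0,\dots,q_t$. Conditioning on this prefix and on the length of the walk, the Markov property and (1) give
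$$\langle X\rangle\le\langle Y_1\rangle+2\langle Y_2\rangle .\tag{2}$$

Let $\Gamma_1$ and $\Gamma_2$ be the POI sets of the longest prefixes with $\psi\le h$ and $\psi\le2h$, respectively. Then $\psi(\Gamma_1)\le Z$ and $\psi(\Gamma_2)\le2Z$.

If $(t,e)$ is counted by $Y_1$, then $e$ is busy for $\Gamma_1$. Moreover, $v$ is among the last $b$ POIs of $e\cap\Gamma_1$ in order of first visit, since otherwise the walk would follow $e$. Thus $Y_1\le b\cdot\mathrm{busy}(\Gamma_1)\le4Z$.

If $(t,e)$ is counted by $Y_2$, then subadditivity shows that the prefix ending at the witnessing time $t'$ has $\psi\le2h$. So the distinct trips $e$ and $\mathrm{main}(q_t)$ are both busy for $\Gamma_2$. The POI $v$ accounts for at most $\deg_{\Gamma_2}(v)-1$ such candidates. Thus $Y_2\le2\psi(\Gamma_2)\le4Z$, and (2) yields $\langle X\rangle\le12\langle Z\rangle$.

Finally, suppose that $\psi(\Gamma)\le h$, and let $\mathcal L$ attain $\psi(\Gamma)$. Take $e\in\mathcal L$ and a POI $v\in e\cap\Gamma$ that is not among the first $b$ or last $b$ POIs of $e\cap\Gamma$. Either $(v,e)$ is main, or the first visit to $v$ gives a candidate counted by $X$. Adding to $\mathcal L$ one main trip for every POI that still needs one, we obtain
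$$\mathrm{cov}(\Gamma)\le|\mathcal L|+2b|\mathcal L|+\big|\Gamma\setminus\textstyle\bigcup\mathcal L\big|+X\le3Z+X .$$
Summing over these walks proves the lemma. ∎

### 5.3 Analysis on the Street Grid

The *street grid* has $K\times K$ POIs. Its trips are the $2K$ rows and columns, each of weight 1.

**Theorem 5.3.** *On the street grid, the best distortion of a model of memory 1 is $\Theta(\sqrt K)=\Theta(n^{1/4})$.*

*Proof.* For the upper bound, let $4K$ spectators each visit $K$ independent uniform POIs. With $s=\min\{|S|,K\}$, we have $2s\le F(S)\le4s$ and $2\sqrt{|S|}\le C(S)\le2s$. The distortion is at most $2\sqrt K$.

For the lower bound, let $C\le F\le\alpha C$. Every POI needs a state, so each has exactly one. We may assume that $K=b^2$ with $b$ even, by passing to a subgrid and treating the states outside it as auxiliary. Set $h=K/4$.

*The grid is $(b,h)$-sparse.* Let $\psi(\Gamma)\le K/2$ be attained by $\mathcal L$, and put $R=\Gamma\setminus\bigcup\mathcal L$. Then $|\mathcal L|\le b/2$, so a busy trip outside $\mathcal L$ contains more than $b/2$ POIs of $R$. There are at most $4|R|/b$ such trips, whence $b\cdot\mathrm{busy}(\Gamma)\le4\psi(\Gamma)$. The number of POIs on both a busy row and a busy column is at most $\mathrm{busy}(\Gamma)^2/4\le4\psi(\Gamma)^2/K\le2\psi(\Gamma)$.

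*A placement of large reach.* Choose main trips by Lemma 5.2. Pick a uniform trip, and let $T$ consist of the POIs whose main trip it is. Then $\mathbb E\,C(T)\ge\mathbb E|T|=K/2$. A walk meets $T$ with probability $\mathrm{cov}(\Gamma)/(2K)$, and the walks with $\psi>h$ have total weight at most $\langle Z\rangle/h$. Hence
$$\mathbb E\,F(T)\le\frac{4\langle Z\rangle}K+\frac{15\langle Z\rangle}{2K}=\frac{23\langle Z\rangle}{2K}.$$

*A placement of small reach.* Select every row and column independently with probability $1/b$, and let $S$ be the set of crossings of selected rows and columns. Then $\mathbb E\,C(S)\le2\sqrt K$.

By the max-flow min-cut theorem, $\psi(\Gamma)$ is the largest size of a subset of $\Gamma$ with at most $b$ POIs in each row and column. Take such a subset of size $Z$, and let $N$ count its POIs in $S$. Then $\mathbb EN=Z/K$ and
$$\mathbb EN^2\le \frac ZK+\frac{2bZ}{b^3}+\frac{Z^2}{K^2}\le\frac{4Z}K .$$
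So $\Pr[N>0]\ge(\mathbb EN)^2/\mathbb EN^2\ge Z/(4K)$ whenever $Z>0$, and $\mathbb E\,F(S)\ge\langle Z\rangle/(4K)$.

Together these give $K/2\le\mathbb E\,F(T)\le46\,\mathbb E\,F(S)\le92\,\alpha\sqrt K$. ∎

## 6 A HARD DATA SET

We now prove the lower bound of Theorem 3.3. Fix $K\ge2$, $r\ge1$ and $0<\varepsilon\le1$, and set
$$b=1,\qquad h=K,\qquad D=K\lceil\log_2(20K)\rceil,\qquad \mu=\frac{\varepsilon}{120K}.$$

### 6.1 Construction

For a graph $G$ with edge set $I$, its *mod-2 cover* has a node $(u,x)$ for each node $u$ of $G$ and each $x\in\mathbb F_2^{I}$. For each edge $uu'$ and each $x$, it joins $(u,x)$ to $(u',x+1_{uu'})$.

The cover preserves degrees and bipartiteness. It also at least doubles the girth. Indeed, a cycle of the cover projects to a closed non-backtracking walk, whose edges contain a cycle of $G$ and are each used an even number of times.

By starting from a complete bipartite graph and taking covers repeatedly, we obtain an incidence graph $G$ of girth greater than $4K^4D$ in which each trip has $K$ POIs and each POI lies on $2r$ trips. Let $H$ be the mod-2 cover of $G$. Our data set consists of $J$ disjoint copies of $H$ with unit weights, where $J$ is chosen in Section 6.3.

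The data set has $2rn$ incidences and $2rn/K$ trips. In particular, memory $2r$ represents it exactly, with one state per incidence.

**Lemma 6.1.** *The data set is $(1,K)$-sparse.*

*Proof.* If $\psi(\Gamma)\le2K$, then $|\Gamma|\le2K^2$, so the incidences at $\Gamma$ form a forest. Take a cover of $\Gamma$ by $\psi(\Gamma)$ trips, and suppose that $j$ busy trips lie outside it. These trips, the cover and $\Gamma$ span $j+\psi(\Gamma)+|\Gamma|$ nodes and at least $2j+|\Gamma|$ edges. Hence $j\le\psi(\Gamma)$ and $\mathrm{busy}(\Gamma)\le2\psi(\Gamma)$.

Counting edges in the forest formed by the busy trips and their POIs in $\Gamma$ gives $\sum_{v\in\Gamma}\max\{\deg_\Gamma(v)-1,0\}\le\mathrm{busy}(\Gamma)$. ∎

### 6.2 Two Random Placements

Fix a model of memory $r$, and choose main trips by Lemma 5.2. The following *experiment* is run independently in each copy of $H$.

1. Give each incidence of $G$ an independent uniform *side* in $\{0,1\}$.
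2. Independently, declare each POI of $G$ *intact* with probability $\frac12$. For each other POI, declare one uniformly chosen incidence *loose*. POIs and incidences of $H$ inherit these attributes from $G$.
3. Form a graph $G'$ with the same edge set $I$ as $G$. Each trip $e$ is replaced by two nodes $e_0,e_1$. An incidence $(u,e)$ of side $i$ joins $u$ to $e_i$, unless it is loose, in which case it joins $u$ to a new node of its own. Call this endpoint $\mathrm{end}(u,e)$.
4. Let $\partial'x$ be the indicator vector of the nodes of $G'$ that have odd degree in the edge set $x$. Give the POI $(u,x)$ the *label* $\partial'x+1_u$. Labels in different copies of $H$ count as different.
5. *Light* each possible label independently with probability $\mu$.

Let $S_0$ be the set of intact POIs with a lit label. Let $T$ be the set of POIs that have a lit label and a loose incidence that is not main.

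The POIs on the trip $(e,y)$ of $H$ are the nodes $(u,y+1_{ue})$ with $u\in e$. Their labels are
$$\partial'y+1_{\mathrm{end}(u,e)}.\tag{3}$$
So, on any trip, the POIs whose incidence with it is not loose carry at most two labels. A POI whose incidence with it is loose carries a label that no other POI of the trip has.

**Lemma 6.2.** *We have $\mathbb E\,C(S_0)\le4\mu rn/K$ and $\mathbb E\,C(T)\ge\mu n/8$. Every walk meets $T$ with probability at most $2\mu\,\mathrm{cov}(\Gamma)$.*

*Proof.* By (3), each of the $2rn/K$ trips meets $S_0$ with probability at most $2\mu$.

Consider a trip with $k$ incidences that are not main. They are loose independently with probability $1/(4r)$, and the POIs of the loose ones have distinct labels. The trip therefore meets $T$ with probability at least $1-(1-\mu/(4r))^k\ge\mu k/(8r)$. At least $rn$ incidences are not main, which gives the second bound.

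A main incidence of a POI in $T$ is never loose. By (3), a walk can therefore meet $T$ only if one of at most $2\,\mathrm{cov}(\Gamma)$ labels, determined before Step 5, is lit. ∎

**Lemma 6.3.** *Every $\Gamma\subseteq V$ meets $S_0$ with probability at least $\mu Z(\Gamma)/10$.*

*Proof.* See Appendix A.1. ∎

### 6.3 Analysis on the Hard Data Set

Let $M=\lceil1200\,\varepsilon^{-1}\ln(4/\varepsilon)\rceil$.

**Theorem 6.4.** *If $J$ is large enough in terms of $K$, $r$ and $\varepsilon$, then for every model of memory $r$ there are nonempty placements $S,T$ with $|T|\le|S|$ such that*
$$F(S\cup T)\le(1+\varepsilon)F(S)\qquad\text{and}\qquad C(S)\le\frac{60Mr}{K}\,C(T).$$

*Proof.* Let $S$ be the union of the sets $S_0$ from $M$ independent experiments, and take $T$ from one further experiment. Put $z=\langle Z\rangle/K$. Every nonempty $\Gamma$ has $Z\ge1$, so $z\ge F(V)/K$.

By Lemma 6.3, a walk misses $S$ with probability at most $e^{-M\mu Z/10}\le(\varepsilon/4)^{Z/K}$. By concavity, $1-(\varepsilon/4)^{Z/K}\ge3Z/(4K)$. Hence $\mathbb E\,F(S)\ge3z/4$.

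Next we bound the weight of the walks that meet $T$ but miss $S$. Walks with $\psi>K$ have total weight at most $z$, and each misses $S$ with probability at most $\varepsilon/4$. For the other walks we use Lemmas 5.2 and 6.2. This gives
$$\mathbb E\,[F(S\cup T)-F(S)]\le\frac{\varepsilon z}4+30\mu\langle Z\rangle=\frac{\varepsilon z}2 .$$
Therefore $W=(1+\varepsilon)F(S)-F(S\cup T)$ satisfies
$$\mathbb EW\ge\frac{\varepsilon z}4\ge\frac{\varepsilon F(V)}{4K},\qquad\text{while always}\quad W\le\varepsilon F(V).\tag{4}$$

Call an outcome *good* if
$$C(S)\le6M\mu rn/K,\qquad C(T)\ge\mu n/10,\qquad |S|\ge\mu n/10 .$$
By Lemma 6.2 and $\mathbb E|S_0|=\mu n/2$, the three expectations meet these bounds with slack proportional to $J$. Each quantity is a sum of $J$ independent terms, one per copy, each bounded by the size of $H$. By Chebyshev's inequality, a choice of $J$ that does not depend on the model makes the probability of a bad outcome at most $1/(4K)$.

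By (4), some good outcome has $W\ge0$. Fix it, and shrink $T$ by keeping one POI from each of $\lceil\mu n/10\rceil$ trips that it meets. Then $|T|\le|S|$, we still have $C(T)\ge\mu n/10$, and $F(S\cup T)$ has not increased. ∎

To obtain the lower bound of Theorem 3.3, take $\varepsilon=1$. If $C\le F\le\alpha C$, then
$$C(T)\le F(S\cup T)\le2F(S)\le2\alpha C(S),$$
so $\alpha\ge K/(120Mr)$. The case $K=1$ is trivial.

Zhang et al. also consider campaigns in which some POIs are disabled [16, Section 8.3]. In that setting, Theorem 6.4 limits what an approximation guarantee for the model can imply.

**Corollary 6.5.** *On this data set, for every model of memory $r$, there are a set of enabled POIs of unit cost, a budget, and a feasible placement whose predicted reach is within a factor $1+\varepsilon$ of the model's optimum, but whose true reach is at most $60Mr/K$ times the true optimum.*

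*Proof.* Enable $S\cup T$, set the budget to $|S|$, and take the placement $S$. No feasible placement has predicted reach above $F(S\cup T)$, and $T$ is feasible. ∎

The corollary concerns nearly optimal placements. It does not assert that the exact optimum of the model, or the output of a particular algorithm, is this poor.

## 7 THE FRAGMENT MODEL

Storing a trip as a deterministic path takes one state per POI on it. To fit within memory $r$, we shorten the trips and then reduce their number.

**Lemma 7.1.** *There is an absolute constant $B\ge1$ such that, for every data set on $n$ POIs, some reweighting of at most $Bn$ of its trips has a reach function $C'$ with $C\le C'\le2C$.*

*Proof.* See Appendix A.2. ∎

*Proof of the upper bound in Theorem 3.3.* If $r<B$, use Lemma 3.4. Otherwise, let $s=\lfloor r/B\rfloor$. Cut each trip into at most $\lceil K/s\rceil$ fragments of at most $s$ POIs, each with the weight of the trip. The reach function of the fragments lies between $C$ and $\lceil K/s\rceil\,C$.

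Apply Lemma 7.1 to the fragments. Represent each surviving fragment by a directed path of new states, with a loop at its last state. Start spectators at its first state, in number equal to its weight, and let them traverse the path. This model has at most $Bns\le rn$ states and distortion at most $2\lceil K/s\rceil=O(K/r)$. ∎

## 8 CONCLUSIONS

We determined the best worst-case accuracy of Markov movement models for trips of at most $K$ POIs. With $r\le K$ states per POI on average, the distortion is $\Theta(K/r)$. Better fitting therefore cannot lift GIM more than a constant factor above footfall counts in the worst case. When more states are available, storing trip fragments uses them optimally up to a constant. The street grid shows that a polynomial loss already occurs on a small and natural network. Two questions remain open: the best distortion as a function of $n$, and the worst-case true reach of an exact optimum of the best-fitted model.

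## A APPENDIX

### A.1 Proof of Lemma 6.3

We first examine when two POIs in one copy of $H$ can share a label.

*Near pairs.* Suppose that they are joined by a path of length at most $D$. By the girth condition, it projects to a simple path of $G$. By (3), the difference of their labels is a sum of terms $1_{\mathrm{end}(u,e)}+1_{\mathrm{end}(u',e)}$, one for each segment $u,e,u'$ of that path. Different trips contribute to disjoint coordinates. So the labels differ if, at some trip of the path, the two incidences have different sides.

*Far pairs.* Suppose that no such path joins the distinct POIs $(u,x)$ and $(u',x')$, and view $y=x+x'$ as an edge set. Equal labels mean that $\partial'y=1_u+1_{u'}$. In that case the nodes of odd degree in $y$, taken in $G$, are $u$ and $u'$, or none if $u=u'$.

If $|y|\le D$, then $y$ is acyclic, so it would be a path from $u$ to $u'$. This path would lift to one from $(u,x)$ to $(u',x')$, which we excluded.

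If $|y|>D$, then $y$ touches more than $D/K$ trips of $G$. Equal labels require that $y$ has no loose incidence and that, at each of these trips, it has an even number of incidences of side 0. The parity events are independent and have probability $\frac12$ each. So a far pair shares a label with probability at most $2^{-D/K}\le1/(20K)$.

*Counting labels.* Let $j=Z(\Gamma)\le K$. Adding a POI raises $\psi$ by at most 1, so after passing to a subset we may assume that $\psi(\Gamma)=j$. Then $|\Gamma|\le K^2$. Take a shortest path for each near pair in $\Gamma$, and one incidence at each POI of $\Gamma$. Their union has fewer edges than the girth, so it is a forest. Root each of its components at a trip.

The parents of the POIs of $\Gamma$ cover $\Gamma$. Hence there are $j$ POIs in $\Gamma$ with distinct parents. Call such a POI *fresh* if it is intact and one of the following holds:

- its parent is a root;
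- its incidence with its parent and its grandparent's incidence with that parent have different sides.

Each of the $j$ POIs is fresh with probability at least $\frac14$.

Consider a near pair of fresh POIs. Their parents differ, so their path in the forest runs from at least one of them through its parent to its grandparent. The sides differ there, so the labels differ.

Let $N\le j$ be the number of distinct labels on fresh POIs. Only far pairs can collide, whence
$$\mathbb EN\ge \frac j4-\frac{j^2}{20K}\ge \frac j5 .$$
If any of these labels is lit, then $\Gamma$ meets $S_0$. Since $\mu N\le1$, this has probability $\mathbb E[1-(1-\mu)^N]\ge\mu\,\mathbb EN/2\ge\mu j/10$. ∎

### A.2 Proof of Lemma 7.1

Suppose that there are $m\ge Bn$ trips, with $B$ large. Put $\delta=(n/m)^{1/4}$ and $t=\lfloor m/(4n)\rfloor\ge m/(8n)$. We show how to remove at least $m/4$ trips while changing every $C(S)$ by at most $5\delta\, C(S)$.

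*Setting aside heavy trips.* Scan the trips by nonincreasing weight. Assign each to one of its POIs that holds fewer than $t$ trips, if there is one. At most $m/4$ trips are assigned. Call the others *free*.

The *level* of a trip is $\ell(e)=\lfloor\log_2w_e\rfloor$, and we write $u_e=w_e/2^{\ell(e)}\in[1,2)$. For a POI $v$ on some free trip, let $\ell(v)$ be the highest level of a free trip through it. Then $v$ holds $t$ trips of weight at least $2^{\ell(v)}$. Summing over such POIs in $S$,
$$t\sum_{v\in S}2^{\ell(v)}\le C(S).\tag{5}$$

*Freezing unbalanced trips.* A *feature* is a pair $(v,j)$ with an integer $j\le\ell(v)$. Its *price* is $\ell(v)-j+1$, and it *matches* the free trips of level $j$ through $v$.

Give the free trips independent uniform signs $x_e\in\{\pm1\}$, and repeat the following step as long as possible. Find a finite set $\Phi$ of features such that the set $E$ of unfrozen trips matched by some member of $\Phi$ satisfies
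$$\Big|\sum_{e\in E}x_eu_e\Big|>\delta\big(|E|+t\cdot\mathrm{price}(\Phi)\big).\tag{6}$$
Freeze $E$, and for $e\in E$ let $\sigma_e$ be the sign of this sum. Each step freezes a trip, so the process ends. Set $\sigma_e=0$ for all other trips. Adding (6) over all steps gives
$$\sum_{e\text{ frozen}}\sigma_ex_eu_e\ge\delta\,|\mathrm{supp}\,\sigma|.\tag{7}$$
The left side of (6) is at most $2|E|$. So the features used have total price at most $2m/(\delta t)\le P$, where $P=\lceil16n/\delta\rceil\le m$.

*Counting the possible vectors $\sigma$.* Each POI has at most one feature of each price. The number of feature sets of total price at most $P$ is therefore at most
$$2^P\prod_{i\ge1}(1+2^{-i})^n\le2^Pe^n ,$$
and each such set has at most $P$ members.

Fix the set of features used. We apply the standard representation of a decision list as a threshold function. Give a feature first used in step $i$ the coefficient $\pm(P+1)^{-i}$, with the sign of that step. A trip is frozen at the first step that uses a feature matching it. Hence $\sigma_e$ is the sign of the sum of the coefficients of the used features that match $e$.

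So $\sigma$ is a sign pattern of $m$ fixed linear forms in at most $P$ variables. An arrangement of $m$ hyperplanes in $\mathbb R^P$ has at most $\sum_{i\le P}2^i\binom mi\le(2em/P)^P$ faces (see [10, Chapter 6]). Writing $y=m/n$, the total number of possible vectors $\sigma$ is $\exp(O(ny^{1/4}\log y))$.

For a fixed $\sigma$ with support of size at least $m/4$, Hoeffding's inequality bounds the probability of (7) by $\exp(-\delta^2m/32)=\exp(-ny^{1/2}/32)$. For large $B$, a union bound yields signs for which fewer than $m/4$ trips are frozen.

*Reweighting.* At least $m/2$ trips are now free and unfrozen. After negating all signs if necessary, at least $m/4$ of them have $x_e=-1$. Replace $w_e$ by $(1+x_e)w_e$ on all free unfrozen trips, and delete the trips of weight zero.

For a placement $S$ and a level $j$, inequality (6) fails for $\Phi=\{(v,j):v\in S,\ \ell(v)\ge j\}$. Multiply the reverse inequality by $2^j$ and sum over $j$. Using $\sum_{i\ge0}(i+1)2^{-i}=4$ and (5), the change in $C(S)$ is at most
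$$\delta\Big(C(S)+4t\sum_{v\in S}2^{\ell(v)}\Big)\le5\delta\,C(S).$$

*Iteration.* Repeat until fewer than $Bn$ trips remain. The values of $\delta$ grow by a factor of at least $(4/3)^{1/4}$ per round and never exceed $B^{-1/4}$, so their sum is at most $15B^{-1/4}$. For large $B$, the final reach function lies between $\frac34C$ and $\frac32C$. Multiplying all weights by $\frac43$ completes the proof. ∎
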